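\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathcal L}
\newcommand{\R}{\mathbb R}

\title[The sharp variation exponent in Sturm-Liouville asymptotics]{The sharp variation exponent in the asymptotics of Sturm-Liouville eigenvalues and spectral partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a Dirichlet Sturm-Liouville problem with bounded measurable, uniformly elliptic coefficients on a bounded interval, Tilli and Zucco obtained the limit of $n/\sqrt{\la_n}$ and the limit distribution of the optimal spectral partitions, that is, of the zeros of the eigenfunctions. We determine how much these two sequences can oscillate on the way to their limits. Both have finite quadratic variation, the second in the Kolmogorov distance, with a bound that depends only on the bounds for the coefficients and on the length of the interval. For the eigenvalues, in the absence of a potential, we prove an inequality with an absolute constant for all positive coefficients with $1/p,w\in L^1$. Conversely, for every square-summable sequence we construct a string with continuous density whose successive oscillations dominate a multiple of that sequence. Hence the exponent $2$ cannot be lowered, and neither limit admits a rate of convergence.
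\end{abstract}

\maketitle

\section{Introduction}

Every asymptotic formula raises the question of how the limit is approached. In spectral theory the usual answer is a remainder estimate, which is paid for with some regularity of the coefficients: see \cite{flelap,ziel} for eigenvalues and \cite{halmcl} for zeros of eigenfunctions. The approach of Tilli and Zucco \cite{tilzuc} through optimal partitions needs no regularity and gives no remainder. In this paper we ask how far their limits can be improved in that generality.

Let $I=(a,b)$ be a bounded interval, and let $\la_n=\la_n(I)$ and $u_n$ be the eigenvalues and the eigenfunctions of
\begin{equation}\label{sl}
-(pu')'+qu=\la wu\quad\text{on $I$},\qquad u(a)=u(b)=0.
\end{equation}
In \cite[Section 4]{tilzuc} the coefficients are measurable and, for some $\beta\geq1$,
\begin{equation}\label{class}
1/\beta\leq p,w\leq\beta,\qquad 0\leq q\leq\beta.
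\end{equation}
It is shown there that exactly one partition of $I$ into $n$ intervals $I_j$ maximizes $\min_j\la_1(I_j)$, and that its cut points $x_1^n,\dots,x_{n-1}^n$ are the zeros of $u_n$. Define the \emph{Weyl ratios} and, for $n\geq2$, the probability measures
\begin{equation}\label{objects}
W_n:=\frac{\pi n}{\sqrt{\la_n}},\qquad \mu_n:=\frac1{n-1}\sum_{j=1}^{n-1}\delta_{x_j^n}.
\end{equation}
From a general theorem on monotone set-functions, Tilli and Zucco recover the classical limits
\begin{equation}\label{limits}
W_n\to T:=\int_I\sqrt{w/p}\,dx,\qquad \mu_n\overset{*}{\rightharpoonup}\mu:=\frac1T\sqrt{w/p}\,dx.
\end{equation}
We show that the successive oscillations of both sequences are always square-summable, and that their sizes obey no stronger restriction.

In Section~\ref{sec.2} we treat the eigenvalues. For $q=0$ and arbitrary positive coefficients with $1/p,w\in L^1(I)$, Theorem~\ref{teo.weyl} gives
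\begin{equation}\label{intro}
\sum_i|W_{n_{i+1}}-W_{n_i}|^2\leq C A(A-T),\qquad A:=\Big(\int_Iw\,dx\int_I\frac{dx}p\Big)^{1/2},
\end{equation}
for all $n_1<n_2<\dots$, with an absolute constant $C$. Here $A-T\geq0$ is the deficit in the Cauchy-Schwarz inequality. In particular, the Weyl ratios can move by $\delta$ at most $CA(A-T)/\delta^2$ times, however rough the coefficients are. Estimates of this type replace rates of convergence in martingale theory and in ergodic theory \cite{lep,bou}, but we do not know of an earlier one for the Weyl law.

In Section~\ref{sec.3} we pass to the optimal partitions. Under \eqref{class}, Theorem~\ref{teo.part} bounds the quadratic variation of $\{W_n\}$, and that of $\{\mu_n\}$ in the Kolmogorov distance, in terms of $\beta$ and $b-a$ only. This is a property of eigenvalues: the abstract hypotheses of \cite{tilzuc} give no finite variation exponent for the optimal values (Example~\ref{ex.abstract}).

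Section~\ref{sec.4} contains the matching lower bound. Given any positive sequence $\{\eps_i\}$ of small $\ell^2$ norm, Theorem~\ref{teo.ex} provides a \emph{continuous} density $w$ close to $1$ (with $p=1$, $q=0$) for which $W_n$ and $\mu_n$ make successive oscillations of size at least $\eps_1,\eps_2,\dots$, at arbitrarily late indices. This characterizes the possible sizes of the oscillations (Corollary~\ref{cor.char}). It also shows that the exponent in \eqref{intro} is optimal, that the count of the oscillations is optimal up to a constant factor, and that \eqref{limits} holds with no rate (Corollary~\ref{cor.sharp}).

The closest earlier results, and the ideas we borrow from them, are discussed at the ends of Sections~\ref{sec.2} and~\ref{sec.4}.

\smallskip

\paragraph{\textbf{Notation}} We write $\sharp$ for cardinality and $\Leb$ for the Lebesgue measure. For an interval $J\subseteq I$ we set $k_n(J):=\la_n(J)^{1/2}$ and $N_J(k):=\sharp\{n:k_n(J)\leq k\}$, with $N_\emptyset:=0$, and we abbreviate $k_n:=k_n(I)$. Intervals are \emph{non-overlapping} if their interiors are disjoint. Unless otherwise stated, $C$ is an absolute constant that may change from line to line.

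\section{Quadratic variation of the Weyl ratios}\label{sec.2}

Throughout this section $q=0$, and the coefficients need only be admissible in the following sense.

\begin{definition}[Admissibility]
The pair $(p,w)$ is \emph{admissible} if $p,w>0$ a.e.\ on $I$ and $1/p,w\in L^1(I)$.
\end{definition}

\begin{definition}[Variation]
Let $r\geq1$ and let $h$ map a set $E\subseteq[-\infty,+\infty]$ into a normed space. Its \emph{$r$-variation} is
\[
V_r(h):=\sup\Big\{\Big(\sum_{i=1}^m\|h(t_i)-h(t_{i-1})\|^r\Big)^{1/r}:\ m\geq1,\ t_0<\dots<t_m\text{ in }E\Big\}.
\]
Sequences are regarded as maps on their index sets.
\end{definition}

\begin{remark}\label{rem.var}
The quantity $V_2$ is a seminorm, and it is lower semicontinuous under pointwise convergence. For a monotone real function it equals the oscillation. Moreover, for scalar $\alpha$,
\[
V_2(\alpha h)\leq\sup|\alpha|\,V_2(h)+\sup\|h\|\,V_2(\alpha),\qquad V_2(\{e_n\})^2\leq4\sum_n\|e_n\|^2.
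\]
\end{remark}

\begin{remark}[Sturm theory]
Let $u\not\equiv0$ be a real solution of $-(pu')'=k^2wu$ on $J=(c,d)$. The oscillation and separation theorems, which hold for admissible coefficients \cite{zettl}, give
\begin{equation}\label{sturm}
N_J(k)\leq\sharp\{x\in(c,d]:u(x)=0\}\leq N_J(k)+1,
\end{equation}
with equality on the left if $u(c)=0$. Consequently, if $J$ is cut into intervals $J_1,\dots,J_m$, then
\begin{equation}\label{additive}
0\leq N_J(k)-\sum_{i=1}^mN_{J_i}(k)\leq m.
\end{equation}
\end{remark}

The main result of this section is as follows.

\begin{theorem}[Variation of the Weyl ratios]\label{teo.weyl}
Let $(p,w)$ be admissible and $q=0$. Let $W_n$, $T$, $A$ be as in \eqref{objects}, \eqref{limits}, \eqref{intro}, and set $W_0:=A$, $W_\infty:=T$. Then
\begin{equation}\label{main}
V_2\big(\{W_n\}_{0\leq n\leq\infty}\big)^2\leq CA(A-T),
\end{equation}
where $C$ is an absolute constant.
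\end{theorem}

The proof rests on three lemmas. The first, and the main one, concerns the Hilbert transform
\[
Hg(x):=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{g(t)}{t-x}\,dt,
\]
which is an isometry of $L^2(\R)$ and commutes with translations.

\begin{lemma}\label{lem.hilbert}
Let $0\leq g\in L^1(\R)\cap L^2(\R)$ and $L>0$. Assume that $Hg$ coincides a.e.\ with a continuous function $u$ such that
\begin{equation}\label{lip}
u(y)-u(x)\geq-L(y-x)\quad\text{for all $x<y$}.
\end{equation}
Then $V_2(u)^2\leq CL\|g\|_1$.
\end{lemma}

\begin{proof}
Dividing $g$ by $L$, we may assume $L=1$. For $\delta>0$ call $[x,y]$ a \emph{$\delta$-fall} if $u(x)-u(y)\geq\delta$, and a \emph{$\delta$-rise} if $u(y)-u(x)\geq\delta$. Let $D(\delta)$ and $U(\delta)$ be the suprema of the numbers of non-overlapping $\delta$-falls and $\delta$-rises, respectively. By \eqref{lip}, a $\delta$-fall has length at least $\delta$.

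\smallskip
\emph{Decomposition.} Call a half-open dyadic interval $Q$ \emph{heavy} if $\int_Qg>\Leb(Q)^2$. Heavy intervals have length less than $\|g\|_1^{1/2}$, so each lies in a maximal one. Let $Q_i$ be the maximal heavy intervals and $\ell_i$ their lengths. They are disjoint and their parents are not heavy, whence
\begin{equation}\label{heavy}
\int_{Q_i}g\leq4\ell_i^2,\qquad\sum_i\ell_i^2\leq\|g\|_1.
\end{equation}
By the Lebesgue differentiation theorem, $g=0$ a.e.\ outside $\bigcup_iQ_i$.

\smallskip
\emph{Falls.} We claim that
\begin{equation}\label{falls}
D(\delta)\leq\frac3\delta\sum_{\ell_i>\delta}\ell_i+\frac C{\delta^3}\sum_{\ell_i\leq\delta}\ell_i^3.
\end{equation}
Let $E$ be the union of the finitely many $\overline{Q_i}$ with $\ell_i>\delta$, and set $g_1:=g\chi_E$, $g_0:=g-g_1$. Consider a family of non-overlapping $\delta$-falls. If $\ell_i>\delta$, at most $\ell_i/\delta+2\leq3\ell_i/\delta$ of them meet $\overline{Q_i}$. This accounts for the first term in \eqref{falls}.

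Now let $[x,y]$ be a $\delta$-fall disjoint from $E$, and put $y':=y-\delta/2\geq x+\delta/2$. For $0\leq s\leq\delta/2$, \eqref{lip} yields
\[
u(x+s)-u(y'+s)\geq\big(u(x)-s\big)-\big(u(y)+\delta/2-s\big)\geq\delta/2.
\]
Since $g_1$ is non-negative and vanishes near $[x,y]$, the function $Hg_1$ is non-decreasing on $[x,y]$. Hence $Hg_0(x+s)-Hg_0(y'+s)\geq\delta/2$ for a.e.\ $s\in[0,\delta/2]$. Set
\[
Sf(t):=\frac4\delta\int_t^{t+\delta/4}f,\qquad v:=SHg_0=HSg_0.
\]
For $0\leq s\leq\delta/4$ we get $v(x+s)-v(y'+s)\geq\delta/2$, and thus $v(x+s)^2+v(y'+s)^2\geq\delta^2/8$. Integration in $s$ gives $\int_x^yv^2\geq\delta^3/32$. Therefore the number of falls of the family that avoid $E$ is at most $32\delta^{-3}\|v\|_2^2=32\delta^{-3}\|Sg_0\|_2^2$.

Let $P(t)$ be the set of those $i$ for which $\ell_i\leq\delta$ and $Q_i$ meets $[t,t+\delta/4]$. Then $\sum_{i\in P(t)}\ell_i\leq3\delta$, and each $i$ belongs to $P(t)$ only for $t$ in a set of measure at most $2\delta$. By \eqref{heavy} and the Cauchy-Schwarz inequality,
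\[
\|Sg_0\|_2^2\leq\int_\R\Big(\frac{16}\delta\sum_{i\in P(t)}\ell_i^2\Big)^2dt\leq\frac{768}\delta\int_\R\sum_{i\in P(t)}\ell_i^3\,dt\leq1536\sum_{\ell_i\leq\delta}\ell_i^3.
\]
This proves \eqref{falls}. Summing over $\delta=2^m$ and using \eqref{heavy}, we obtain
\begin{equation}\label{sumfalls}
\sum_{m\in\mathbb Z}4^mD(2^m)\leq\sum_i\Big(3\ell_i\sum_{2^m<\ell_i}2^m+C\ell_i^3\sum_{2^m\geq\ell_i}2^{-m}\Big)\leq C\|g\|_1.
\end{equation}

\smallskip
\emph{Rises.} We claim that $U(4\delta)\leq D(\delta)$. Take finitely many non-overlapping $4\delta$-rises. For each of them, $[u(x),u(y)]$ contains three of the bands $B_m:=[m\delta,(m+1)\delta]$, $m\in\mathbb Z$. Assign the rise to one of these with $m\notin\{-1,0\}$.

Let $[x_1,y_1],\dots,[x_n,y_n]$ be the rises assigned to $B_m$, in increasing order. If $m\geq1$, use $u\in L^2(\R)$ to pick $x_{n+1}>y_n$ with $|u(x_{n+1})|<\delta$. If $m\leq-2$, pick $y_0<x_1$ with $|u(y_0)|<\delta$. In both cases we get $n$ non-overlapping intervals $[y_j,x_{j+1}]$ with $u(y_j)\geq(m+1)\delta$ and $u(x_{j+1})\leq m\delta$. By continuity, each contains a $\delta$-fall whose interior is mapped by $u$ into the interior of $B_m$. Falls obtained from different bands cannot overlap, and the claim follows.

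\smallskip
\emph{Conclusion.} Group the increments of $u$ along $t_0<t_1<\dots$ according to the range $[2^m,2^{m+1})$ that contains their modulus. This gives
\[
V_2(u)^2\leq\sum_m4^{m+1}\big(D(2^m)+U(2^m)\big)\leq68\sum_m4^mD(2^m),
\]
and \eqref{sumfalls} completes the proof.
\end{proof}

The second lemma interpolates the Weyl ratios by a function to which Lemma~\ref{lem.hilbert} applies.

\begin{lemma}\label{lem.floquet}
Let $p,w$ be smooth, positive and $(b-a)$-periodic on $\R$. There is a bounded continuous function $F\geq0$ on $\R$ such that
\begin{itemize}
\item[(i)] $F(-\infty)=A$, $F(+\infty)=T$, and $F(\log k_n)=W_n$ for all $n\geq1$;
\item[(ii)] $e^xF(x)$ is non-decreasing;
\item[(iii)] $F=T+Hg+G$ a.e., where $0\leq g\in L^1\cap L^2$ has $\|g\|_1=\frac\pi2(A-T)$, and $G\colon\R\to[0,A-T]$ is continuous and non-increasing.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Delta(\la)$ be half the trace of the matrix that maps $(u,pu')(a)$ to $(u,pu')(b)$ for solutions of $-(pu')'=\la wu$. Iterating the equation once, we find as $\la\to0$
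\begin{equation}\label{delta}
\Delta(\la)=1-\frac\la2\int_a^b\!\!\int_a^x\Big(\frac{w(t)}{p(x)}+\frac{w(x)}{p(t)}\Big)dt\,dx+O(\la^2)=1-\frac{A^2}2\la+O(\la^2).
\end{equation}
Put $\psi:=(pw)^{1/4}$. The Liouville transformation $y=\int_a^x\sqrt{w/p}$, $v=\psi u$ leads to a Hill equation with the smooth $T$-periodic potential $\psi_{yy}/\psi$. It preserves $\Delta$ and the Dirichlet eigenvalues. The lowest periodic eigenvalue is $0$, because $\psi$ is a positive periodic solution for $\la=0$.

We use the \emph{quasimomentum} of such an equation, due to Marchenko and Ostrovskii \cite{marost} (see \cite[Sections 1 and 2]{kor}, where the period is normalized to $1$). It is a function $\theta$, continuous on the closed upper half-plane and holomorphic with positive imaginary part in the open one, such that
\[
\cos\theta(k)=\Delta(k^2),\qquad\theta(0)=0,\qquad\theta(k)=Tk+O(1)\quad\text{as $|k|\to\infty$}.
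\]
On the real line $\theta=\nu+i\gamma$, where $\nu$ is non-decreasing and $\gamma\geq0$ is even and vanishes near $0$. Moreover $\nu(k)=\pi n$ whenever $k>0$ and $k^2$ lies in the $n$-th closed spectral gap, which may be a single point. This gap contains $\la_n$ \cite[Chapter 3]{eas}, so that $\nu(k_n)=\pi n$.

The Herglotz representation of $\theta$, together with $\theta(0)=0$, reads
\begin{equation}\label{herglotz}
\frac{\theta(k)}k=T+\frac1\pi\int_\R\frac{\gamma(t)}{t(t-k)}\,dt,\qquad\operatorname{Im}k>0.
\end{equation}
As $k\to0$ the right-hand side has a positive limit, and by \eqref{delta} this limit is $A$. Hence
\begin{equation}\label{trace}
\frac2\pi\int_0^\infty\frac{\gamma(t)}{t^2}\,dt=A-T.
\end{equation}
Define $F(x):=e^{-x}\nu(e^x)$ and $g(x):=e^{-x}\gamma(e^x)$. Then (i) and (ii) hold, $F$ and $g$ are bounded, and \eqref{trace} gives the value of $\|g\|_1$.

Since $\gamma(t)/t\in L^2(\R)$, we may take boundary values in \eqref{herglotz}. Using that $\gamma$ is even and substituting $t=e^s$, we get for a.e.\ $x$
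\[
F(x)-T=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{2\gamma(t)\,dt}{t^2-e^{2x}}=\frac1\pi\,\mathrm{p.v.}\!\int_\R g(s)\big(1+\coth(s-x)\big)\,ds.
\]
The substitution preserves the principal value because $g$ is bounded. The function $\Lambda(t):=1+\coth t-1/t$ is continuous on $\R$ and increases from $0$ to $2$. Thus (iii) holds with $G(x):=\frac1\pi\int_\R g(s)\Lambda(s-x)\,ds$.
\end{proof}

The third lemma is a known continuity property. We include its short proof, since the version for weak convergence is needed in Section~\ref{sec.4}.

\begin{lemma}\label{lem.cont}
Let $(p_m,w_m)$ and $(p,w)$ be admissible, with $1/p_m\rightharpoonup1/p$ and $w_m\rightharpoonup w$ weakly in $L^1(I)$. Then, for every $n$, the $n$-th eigenvalue for $(p_m,w_m)$ converges to the one for $(p,w)$.
\end{lemma}

\begin{proof}
The Pr\"ufer angle $\varphi(\cdot,k)$ is the unique solution of
\[
\varphi(x)=\int_a^x\Big(\frac1p\cos^2\varphi+k^2w\sin^2\varphi\Big)dt.
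\]
The value $\varphi(b,k)$ is strictly increasing in $k>0$ and equals $\pi n$ at $k=k_n$ \cite{zettl}. Fix $k$. Weakly convergent sequences in $L^1$ are equi-integrable, so the angles $\varphi_m(\cdot,k)$ are equicontinuous. Every uniform limit of a subsequence solves the equation above, hence $\varphi_m(b,k)\to\varphi(b,k)$. It suffices to apply this with $k=k_n\pm\eta$ for small $\eta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.weyl}]
Assume first that $p,w$ are as in Lemma~\ref{lem.floquet}, and let $L:=\sup F$. By (ii), for $x<y$ we have $F(y)\geq e^{x-y}F(x)\geq F(x)-L(y-x)$. Since $G$ is non-increasing, $u:=F-T-G$ satisfies \eqref{lip}. Lemma~\ref{lem.hilbert} gives
\begin{equation}\label{boot}
V_2(F)\leq V_2(u)+V_2(G)\leq C\sqrt{L(A-T)}+(A-T).
\end{equation}
As $F(-\infty)=A$, it follows that $L\leq A+V_2(F)\leq2A+C\sqrt{LA}$, and so $L\leq CA$. Inserting this in \eqref{boot} we get $V_2(F)^2\leq CA(A-T)$, which implies \eqref{main} by (i).

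In general, approximate $1/p$ and $w$ in $L^1(I)$ by smooth positive periodic functions. Their square roots converge in $L^2(I)$, so $A$ and $T$ converge. Each $W_n$ converges by Lemma~\ref{lem.cont}, and \eqref{main} follows by lower semicontinuity.
\end{proof}

\begin{corollary}[Jumps and counting function]\label{cor.count}
Let $(p,w)$ be admissible and $q=0$.
\begin{itemize}
\item[(i)] If $n_1<n_1'\leq n_2<\dots\leq n_M<n_M'$ and $|W_{n_i}-W_{n_i'}|\geq\delta>0$ for all $i$, then $M\leq CA(A-T)/\delta^2$.
\item[(ii)] The function $h(k):=\pi N_I(k)/k$ on $(0,\infty)$ satisfies $V_2(h)\leq CA$.
\end{itemize}
\end{corollary}

\begin{proof}
Item (i) is immediate. For (ii), let $E_0:=(0,k_1)$ and $E_n:=[k_n,k_{n+1})$, and let $h_1:=W_{n+1}$ on $E_n$. By \eqref{main}, $V_2(h_1)\leq CA$ and $\sup_nW_n\leq CA$. On $E_n$ the function $h_2:=h-h_1=\pi n/k-W_{n+1}$ is monotone, and
\[
|h_2|\leq c_n:=|W_{n+1}-W_n|+\frac{W_{n+1}}{n+1}.
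\]
Along any increasing sequence of points, the squared increments of $h_2$ inside $E_n$ add up to at most $4c_n^2$. A squared increment from $E_n$ to another set $E_{n'}$ is at most $2c_n^2+2c_{n'}^2$, and each $n$ occurs in at most two such increments. Hence $V_2(h_2)^2\leq8\sum_nc_n^2\leq CA^2$, again by \eqref{main}.
\end{proof}

For admissible coefficients the convergence $W_n\to T$ is classical, see \cite{atkmin}. Two earlier estimates are close to Theorem~\ref{teo.weyl}. Kargaev and Korotyaev \cite{karkor} (see also \cite[(2.16)]{korkar}) bound the sum of the squared gap lengths of a quasimomentum by $\int\gamma$, and trace identities like \eqref{trace} are standard in that theory. Their bound concerns the falls of $\nu(k)-Tk$ across single gaps. Beurling's lemma in the Beurling-Malliavin theory \cite{beumal}, in the form given by Makarov and Poltoratski \cite[Section 3]{makpol}, gives the weighted square-summability of the lengths of intervals across which a Hilbert transform moves at a fixed linear rate. The one-sided Lipschitz condition, the comparison of mass with squared length, and the monotonicity of the distant part of the transform all appear in \cite{makpol}. What Lemma~\ref{lem.hilbert} adds is the control of increments of all sizes and both signs at once, with no relation between an increment and the length of its interval.

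\section{Quadratic variation of optimal partitions}\label{sec.3}

We now return to the hypotheses \eqref{class} and to the measures $\mu_n$ in \eqref{objects}.

\begin{definition}[Kolmogorov norm]
For a finite signed measure $\eta$ on $I$ we set $\|\eta\|:=\sup_{x\in I}|\eta((a,x])|$. Variations of sequences of measures refer to this norm.
\end{definition}

\begin{theorem}[Variation of the optimal partitions]\label{teo.part}
Let $p,q,w$ satisfy \eqref{class}. Then
\[
V_2\big(\{W_n\}_{n\geq1}\big)+V_2\big(\{\mu_n\}_{n\geq2}\big)\leq C_*,
\]
where $C_*$ depends only on $\beta$ and $\Leb(I)$.
\end{theorem}

The supremum over $x$ is taken inside the sum that defines $V_2$, so each oscillation may be measured at a different point of $I$.

\begin{proof}
\emph{Removal of the potential.} Let $\phi$ solve $(p\phi')'=q\phi$ with $\phi(a)=1$ and $(p\phi')(a)=0$. Then $\phi\geq1$, $p\phi'\geq0$ and $(\phi+p\phi')'\leq\beta(\phi+p\phi')$, so that $\phi\leq e^{\beta\Leb(I)}$. The substitution $u=\phi v$ turns \eqref{sl} into $-(p\phi^2v')'=\la w\phi^2v$, and it changes neither the eigenvalues nor the zeros. After an affine change of variable and an increase of $\beta$, we may thus assume $q=0$ and $I=(0,1)$. In the rest of the proof $C$ may depend on $\beta$.

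The bound for $\{W_n\}$ now follows from Theorem~\ref{teo.weyl}. The min-max principle gives $\pi n/\beta\leq k_n(J)\Leb(J)\leq\pi n\beta$. Therefore
\begin{equation}\label{rough}
1/\beta\leq W_n\leq\beta,\qquad N_J(k_n)=0\quad\text{if }\Leb(J)<\frac1{\beta^2n}.
\end{equation}
Set $h_J(n):=N_J(k_n)/k_n$. Corollary~\ref{cor.count}(ii), applied on $J$, yields
\begin{equation}\label{local}
V_2(h_J)\leq C\Leb(J).
\end{equation}

\smallskip
\emph{Dyadic decomposition.} Let $\mathcal D_m$ be the family of the $2^m$ open dyadic subintervals of $I$ of length $2^{-m}$. For $x\in I$ put $x_m:=2^{-m}\lfloor2^mx\rfloor$. The interval $J_m(x):=(x_{m-1},x_m)$ is empty or belongs to $\mathcal D_m$. Define
\[
\Phi_n(x):=\sum_{m\geq1}h_{J_m(x)}(n),
\]
which is a finite sum by \eqref{rough}. For any $n,n'$ we have
\[
\|\Phi_n-\Phi_{n'}\|_\infty\leq\sum_{m\geq1}\Big(\sum_{J\in\mathcal D_m}|h_J(n)-h_J(n')|^2\Big)^{1/2}.
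\]
By Minkowski's inequality and \eqref{local}, in the supremum norm,
\begin{equation}\label{chain}
V_2(\{\Phi_n\})\leq\sum_{m\geq1}\Big(\sum_{J\in\mathcal D_m}V_2(h_J)^2\Big)^{1/2}\leq C\sum_{m\geq1}2^{-m/2}\leq C.
\end{equation}

\smallskip
\emph{Counting the zeros.} Let $z_n(x)$ be the number of zeros of $u_n$ in $(0,x]$, and let $M_n$ be the least integer with $2^{M_n}>\beta^2n$. Apply \eqref{sturm} to $J_1(x),\dots,J_{M_n}(x)$ and to $(x_{M_n},x)$. By \eqref{rough} we obtain
\[
0\leq z_n(x)-k_n\Phi_n(x)\leq M_n+1.
\]
Since $z_n(x)\leq n-1$, this gives $0\leq\Phi_n\leq\beta/\pi$ and
\[
\mu_n((0,x])=\frac{z_n(x)}{n-1}=\frac\pi{W_n}\Phi_n(x)+e_n(x),\qquad0\leq e_n(x)\leq\frac{M_n+2}n.
\]
The sequence $\{1/W_n\}$ is bounded by $\beta$ and has $2$-variation at most $\beta^2V_2(\{W_n\})$. Moreover $\sum_{n\geq2}\|e_n\|_\infty^2\leq C$, because $M_n\leq C\log n$. The theorem follows from \eqref{chain} and Remark~\ref{rem.var}.
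\end{proof}

For a general increasing set-function $f$, the analogue of $W_n$ is $n$ times the optimal value $\min\max_jf(I_j)$. Its convergence is part of \cite[Theorem 3.6]{tilzuc}, but no variation bound holds at that level of generality.

\begin{example}[Abstract set-functions]\label{ex.abstract}
On $I=(0,1)$ let $f(J):=h(\Leb(J))$, where $h(0):=0$ and
\[
h(t):=t\big(1+\eta(-\log t)\big),\qquad\eta(s):=\frac{\sin s}{4\log(e+s)}.
\]
Since $|\eta|\leq1/4$ and $|\eta'|\leq1/2$ on $[0,\infty)$, the set-function $f$ is continuous and strictly increasing. The ratio $f(J)/\Leb(J)$ is bounded and tends to $1$ as $\Leb(J)\to0$. So $f$ is dominated and has the Radon-Nikodym property in the sense of \cite{tilzuc}. The optimal partition is the uniform one, and $n$ times the optimal value equals $1+\eta(\log n)$. At the integers nearest to $e^{(j+1/2)\pi}$ the term $\eta(\log n)$ alternates in sign and has size comparable to $1/\log j$. Hence the $r$-variation is infinite for every finite $r$.
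\end{example}

\section{A string with prescribed oscillations}\label{sec.4}

In this section we show that the previous theorems are sharp. In all the constructions $I=(0,1)$, $p=1$ and $q=0$, so that \eqref{sl} describes a string of density $w$.

\begin{theorem}[Prescribed oscillations]\label{teo.ex}
Let $\{\eps_i\}_{i\geq1}$ be positive numbers with $\|\eps\|_2:=(\sum_i\eps_i^2)^{1/2}\leq1/3000$, and let $\{m_i\}$ be any positive integers. There exist a continuous density $w$ on $[0,1]$, with
\[
\|w-1\|_\infty\leq1500\,\|\eps\|_2,
\]
and indices $n_1<n_1'<n_2<n_2'<\dots$, with $n_i\geq m_i$, such that for every $i$
\begin{equation}\label{osc}
W_{n_i}-W_{n_i'}\geq\eps_i,\qquad\mu_{n_i}\big((0,\tfrac12]\big)-\mu_{n_i'}\big((0,\tfrac12]\big)\geq\eps_i.
\end{equation}
\end{theorem}

The idea is to remove most of the frequencies of the left half of the string from a sequence of windows, whose relative widths are comparable to $\eps_i$. A single window is produced by a finely layered density.

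\begin{lemma}\label{lem.layers}
Let $K$ be a bounded interval, $\rho>0$ and $0<\tau\leq1/4$. For every $\kappa>0$ there is a step function $w_\kappa$ on $K$ such that
\begin{itemize}
\item[(i)] $|w_\kappa-\rho^2|\leq3\tau\rho^2$ and $\int_K(w_\kappa-\rho^2)=0$;
\item[(ii)] $w_\kappa\rightharpoonup\rho^2$ weakly in $L^1(K)$ as $\kappa\to\infty$;
\item[(iii)] for the density $w_\kappa$ one has $N_K((1+\tau/2)\kappa)-N_K(\kappa)\leq3$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho_\pm:=\rho e^{\pm\tau}$. A \emph{cell} consists of two consecutive layers, of densities $\rho_\pm^2$ and lengths $\pi/(2\kappa\rho_\pm)$. Its length is $\pi\cosh\tau/(\kappa\rho)$ and its mean density is $\rho_+\rho_-=\rho^2$. Starting from the left endpoint of $K$, lay down as many cells as fit, and call $K'$ the interval they fill. On the remaining interval $K''$ use the density $\rho^2$. Then (i) and (ii) are clear.

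Let $\kappa<k\leq(1+\tau/2)\kappa$ and $\alpha:=\pi k/(2\kappa)$. Then $0<|\cos\alpha|\leq\pi\tau/4<\tanh\tau$. The transfer matrices of $-u''=k^2wu$ across the two layers are
\[
\begin{pmatrix}\cos\alpha&(k\rho_\pm)^{-1}\sin\alpha\\-k\rho_\pm\sin\alpha&\cos\alpha\end{pmatrix}.
\]
Their product $\mathsf M$ has determinant $1$, and
\[
\mathsf M_{12}=\frac{\sin\alpha\cos\alpha}k\Big(\frac1{\rho_+}+\frac1{\rho_-}\Big)\neq0,\qquad\tfrac12\operatorname{tr}\mathsf M=1-2\cosh^2\tau\,\sin^2\alpha<-1.
\]
So $\mathsf M$ has eigenvalues $\zeta<-1$ and $1/\zeta$, and for every $m\geq1$
\[
(\mathsf M^m)_{12}=\frac{\zeta^m-\zeta^{-m}}{\zeta-\zeta^{-1}}\,\mathsf M_{12}\neq0.
\]
Thus $k^2$ is not a Dirichlet eigenvalue of $K'$. Moreover $N_{K''}(k)\leq k\rho\Leb(K'')/\pi\leq(1+\tau/2)\cosh\tau<2$. Item (iii) now follows from \eqref{additive}.
\end{proof}

We must superpose infinitely many such perturbations, whose amplitudes are square-summable but in general not summable. To keep the density continuous, we stop perturbing it wherever it has moved too far.

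\begin{lemma}\label{lem.windows}
Let $J:=(0,1/2)$. Let $\tau_i,b_i>0$ for $i\geq1$, with $\sigma:=(\sum_i\tau_i^2)^{1/2}\leq1/124$. There exist a continuous density $w$ on $\overline J$, with $w(1/2)=1$ and $|w-1|\leq62\sigma$, and numbers $\kappa_i\geq b_i$, with $\kappa_i':=(1+\tau_i/2)\kappa_i<\kappa_{i+1}$, such that for every $i$
\begin{equation}\label{window}
\sharp\{n:k_n(J)\in(\kappa_i,\kappa_i')\}\leq\frac{\kappa_i'-\kappa_i}{16\pi}.
\end{equation}
\end{lemma}

\begin{proof}
Once $\kappa_i$ is chosen, say that a density has property $(P_i)$ if \eqref{window} holds with the closed interval $[\kappa_i,\kappa_i']$. For a sequence of densities with values in $[1/2,3/2]$ that converges weakly in $L^1(J)$, Lemma~\ref{lem.cont} has two consequences.
\begin{itemize}
\item[(a)] If the limit has $(P_i)$, then all but finitely many terms have $(P_i)$.
\item[(b)] If all but finitely many terms have $(P_i)$, then the limit satisfies \eqref{window}.
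\end{itemize}

Choose $0=i_0<i_1<\dots$ with $\sum_{i>i_m}\tau_i^2\leq4^{-m}\sigma^2$, and let
\[
s_m:=\Big(\sum_{i_{m-1}<i\leq i_m}\tau_i^2\Big)^{1/2},\qquad\text{so that}\quad\sum_{m\geq1}s_m\leq2\sigma.
\]
Starting from $v_0:=1$, we construct the $\kappa_i$ and continuous densities $v_m$ such that $v_m(1/2)=1$, $|v_m-v_{m-1}|\leq31s_m$, and $v_m$ has $(P_i)$ for all $i\leq i_m$. By (b), the uniform limit $w$ of the $v_m$ then proves the lemma.

Suppose $v_{m-1}$ and the $\kappa_i$ with $i\leq i_{m-1}$ are given, and write $s:=s_m$. Every density below is within $31s$ of $v_{m-1}$, hence within $62\sigma\leq1/2$ of $1$. By (a) there is a step function $\overline w$ with $|\overline w-v_{m-1}|\leq s$ that has $(P_i)$ for $i\leq i_{m-1}$. Put $w_{i_{m-1}}:=\overline w$. For $i_{m-1}<i\leq i_m$ we define in turn $\kappa_i$ and a step function $w_i$, with $|w_i-\overline w|\leq30s$, that has $(P_1),\dots,(P_i)$.

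\smallskip
\emph{Definition of $w_i$.} Fix a partition of $J$ into finitely many intervals $K$ on which $w_{i_{m-1}},\dots,w_{i-1}$ are all constant. Let $B$ be the union of those $K$ on which $|w_{i-1}-\overline w|>24s$, and set $w_i:=w_{i-1}$ on $B$. On every other $K$ let $w_i$ be given by Lemma~\ref{lem.layers}, with $\rho^2=w_{i-1}|_K$, $\tau=\tau_i$ and $\kappa=\kappa_i$. Whatever $\kappa_i$ is, we have $|w_i-w_{i-1}|\leq6\tau_i\leq6s$, and therefore $|w_i-\overline w|\leq30s$.

The increment $w_i-w_{i-1}$ has zero mean on each $K$. It is thus orthogonal in $L^2(J)$ to the increments $w_j-w_{j-1}$ with $i_{m-1}<j<i$, and these are pairwise orthogonal for the same reason. Hence $\int_J|w_{i-1}-\overline w|^2\leq18s^2$, and Chebyshev's inequality gives $\Leb(B)\leq1/32$.

\smallskip
\emph{Choice of $\kappa_i$.} On an interval $K\subseteq B$ the density is a constant $\rho^2\leq3/2$, and $N_K(k)=\lfloor k\rho\Leb(K)/\pi\rfloor$. By \eqref{additive} and Lemma~\ref{lem.layers}(iii), for the density $w_i$ we get
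\[
\sharp\{n:k_n(J)\in[\kappa_i,\kappa_i']\}\leq\frac{\sqrt{3/2}}{32\pi}(\kappa_i'-\kappa_i)+c.
\]
Here $c$ depends only on the number of intervals $K$, and not on $\kappa_i$. So $w_i$ has $(P_i)$ if $\kappa_i$ is large. Since $w_i\rightharpoonup w_{i-1}$ as $\kappa_i\to\infty$, by (a) it then also has $(P_1),\dots,(P_{i-1})$. We fix such a $\kappa_i$, larger than $b_i$ and, if $i>1$, larger than $\kappa_{i-1}'$.

\smallskip
\emph{Definition of $v_m$.} The function $w_{i_m}-v_{m-1}$ is bounded by $31s$ in modulus. It is the limit in $L^1(J)$ of continuous functions that obey the same bound and vanish at $1/2$. By (a), adding a sufficiently good approximation to $v_{m-1}$ gives the required $v_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.ex}]
Apply Lemma~\ref{lem.windows} with $\tau_i:=24\eps_i$ and $b_i:=C_1(m_i+1/\eps_i)$, where $C_1$ is a large absolute constant. Extend $w$ by $1$ to $[1/2,1]$. Then $w$ is continuous and $\|w-1\|_\infty\leq1500\|\eps\|_2\leq1/2$. The implied constants below are absolute and independent of $C_1$.

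By \eqref{additive},
\begin{equation}\label{halves}
N_I(k)=N_J(k)+\frac k{2\pi}+O(1).
\end{equation}
As $N_J$ is non-decreasing, every subinterval of $(0,\infty)$ of a suitable absolute length contains some $k_n$. Since $\kappa_i'-\kappa_i=12\eps_i\kappa_i\geq12C_1$, the window $(\kappa_i,\kappa_i')$ contains at least two of them. Let $n_i$ and $n_i'$ be the first and the last index $n$ with $k_n\in(\kappa_i,\kappa_i')$. Then
\[
k_{n_i}=\kappa_i+O(1),\qquad k_{n_i'}=(1+12\eps_i)\kappa_i+O(1).
\]
Also $n_i'<n_{i+1}$, and $n_i\geq k_{n_i}/(\pi\sqrt2)\geq\max\{m_i,2\}$.

Let $z_n$ be the number of zeros of $u_n$ in $(0,1/2]$, and put $y_n:=\pi z_n/k_n$. By \eqref{sturm}, $z_n=N_J(k_n)+O(1)$. For $n\in\{n_i,n_i'\}$, comparison with the constant densities $1/2$ and $3/2$ gives $1/3\leq y_n\leq2/3$ if $C_1$ is large. For the same $n$, \eqref{halves} at $k=k_n$ gives
\begin{equation}\label{viay}
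W_n=y_n+\frac12+O(1/\kappa_i),\qquad\mu_n\big((0,\tfrac12]\big)=\frac{z_n}{n-1}=\frac{y_n}{y_n+1/2}+O(1/\kappa_i).
\end{equation}
By \eqref{window}, $\pi(z_{n_i'}-z_{n_i})\leq\frac34\eps_i\kappa_i+O(1)$. Dividing by $\kappa_i$, we find
\[
(1+12\eps_i)\,y_{n_i'}-y_{n_i}\leq\tfrac34\eps_i+O(1/\kappa_i).
\]
Since $y_{n_i'}\geq1/3$, it follows that
\[
y_{n_i}-y_{n_i'}\geq\tfrac{13}4\eps_i-O(1/\kappa_i).
\]
The function $y/(y+1/2)$ has derivative at least $1/3$ on $[1/3,2/3]$, and $1/\kappa_i\leq\eps_i/C_1$. By \eqref{viay}, both differences in \eqref{osc} are at least $\big(\frac{13}{12}-O(1/C_1)\big)\eps_i$. This proves \eqref{osc} when $C_1$ is large.
\end{proof}

Combining Theorems~\ref{teo.part} and~\ref{teo.ex}, we obtain the announced characterization.

\begin{corollary}[Sizes of the oscillations]\label{cor.char}
For a sequence $\{\eps_i\}$ of positive numbers the following are equivalent.
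\begin{itemize}
\item[(i)] $\sum_i\eps_i^2<\infty$.
\item[(ii)] There are coefficients satisfying \eqref{class} for some $\beta$, a constant $c>0$ and indices $n_1<n_1'\leq n_2<n_2'\leq\dots$ with $|W_{n_i}-W_{n_i'}|\geq c\,\eps_i$ for all $i$.
\item[(iii)] The same as {\rm(ii)}, with $\|\mu_{n_i}-\mu_{n_i'}\|$ in place of $|W_{n_i}-W_{n_i'}|$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{teo.part}, each of (ii) and (iii) implies (i). Conversely, apply Theorem~\ref{teo.ex} to $\{c\,\eps_i\}$ with $c$ small.
\end{proof}

\begin{corollary}[Sharpness]\label{cor.sharp}
Each of the following holds for a suitable continuous density $w$ on $[0,1]$ with $1/2\leq w\leq3/2$.
\begin{itemize}
\item[(i)] \emph{(Exponent).} $V_r(\{W_n\})=V_r(\{\mu_n\})=\infty$ for every $1\leq r<2$.
\item[(ii)] \emph{(Number of jumps).} Let an integer $M\geq1$ and $\delta>0$ be given, with $2M\delta^2\leq3000^{-2}$. The Weyl ratios make $M$ jumps of size at least $\delta$, in the sense of Corollary~\ref{cor.count}, while $A(A-T)\leq CM\delta^2$.
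\item[(iii)] \emph{(No rate).} Let positive numbers $\omega_n\to0$ be given. Then
\[
\limsup_{n\to\infty}\frac{|W_n-T|}{\omega_n}=\limsup_{n\to\infty}\frac{\|\mu_n-\mu\|}{\omega_n}=\infty.
\]
\end{itemize}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{teo.ex}, with $c>0$ a small constant. For (i) take $\eps_i=c/(\sqrt i\,\log(i+1))$. For (ii) take $\eps_i=\delta$ if $i\leq M$ and $\eps_i=2^{M-i}\delta$ if $i>M$. Then $\|\eps\|_2^2\leq2M\delta^2$ and
\[
A(A-T)\leq A^2-T^2=\int_0^1w-\Big(\int_0^1\sqrt w\Big)^2\leq\int_0^1(\sqrt w-1)^2\leq\|w-1\|_\infty^2\leq CM\delta^2.
\]
For (iii) take $\eps_i=c\,2^{-i}$, and choose $m_i$ so that $\omega_n\leq\eps_i/i$ for $n\geq m_i$. By \eqref{osc}, each of the two errors is at least $\eps_i/2$ at one of the indices $n_i$, $n_i'$.
\end{proof}

The layered density of Lemma~\ref{lem.layers} is the quarter-wave mirror of optics \cite{yeh}. Building rough coefficients from resonances at sparse frequencies goes back to Colombini, De Giorgi and Spagnolo \cite{codesp}, and Castro and Zuazua \cite{caszua} used this idea to localize eigenfunctions of strings. In view of those works the mere absence of a rate is to be expected. The point of Theorem~\ref{teo.ex} is that it reaches every square-summable sequence, for which we borrowed the stopping argument from martingale theory. Finally, our upper bounds use the linearity of \eqref{sl} through the quasimomentum. We do not know whether they extend to the nonlinear eigenvalues also considered in \cite{tilzuc}.

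\begin{thebibliography}{99}

\bibitem{atkmin} F.~V. Atkinson and A.~B. Mingarelli, \emph{Asymptotics of the number of zeros and of the eigenvalues of general weighted Sturm-Liouville problems}, J. Reine Angew. Math. \textbf{375/376} (1987), 380--393.

\bibitem{beumal} A. Beurling and P. Malliavin, \emph{On the closure of characters and the zeros of entire functions}, Acta Math. \textbf{118} (1967), 79--93.

\bibitem{bou} J. Bourgain, \emph{Pointwise ergodic theorems for arithmetic sets}, Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{69} (1989), 5--45.

\bibitem{caszua} C. Castro and E. Zuazua, \emph{Concentration and lack of observability of waves in highly heterogeneous media}, Arch. Ration. Mech. Anal. \textbf{164} (2002), 39--72.

\bibitem{codesp} F. Colombini, E. De Giorgi and S. Spagnolo, \emph{Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) \textbf{6} (1979), 511--559.

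\bibitem{eas} M.~S.~P. Eastham, \emph{The Spectral Theory of Periodic Differential Equations}, Scottish Academic Press, Edinburgh, 1973.

\bibitem{flelap} J. Fleckinger and M.~L. Lapidus, \emph{Remainder estimates for the asymptotics of elliptic eigenvalue problems with indefinite weights}, Arch. Rational Mech. Anal. \textbf{98} (1987), 329--356.

\bibitem{halmcl} O.~H. Hald and J.~R. McLaughlin, \emph{Solutions of inverse nodal problems}, Inverse Problems \textbf{5} (1989), 307--347.

\bibitem{karkor} P. Kargaev and E. Korotyaev, \emph{Effective masses and conformal mappings}, Comm. Math. Phys. \textbf{169} (1995), 597--625.

\bibitem{kor} E. Korotyaev, \emph{A priori estimates for the Hill and Dirac operators}, arXiv:math/0701437.

\bibitem{korkar} E. Korotyaev and P. Kargaev, \emph{Estimates for periodic Zakharov-Shabat operators}, arXiv:0803.2200.

\bibitem{lep} D. L\'epingle, \emph{La variation d'ordre $p$ des semi-martingales}, Z. Wahrscheinlichkeitstheorie verw. Gebiete \textbf{36} (1976), 295--316.

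\bibitem{makpol} N. Makarov and A. Poltoratski, \emph{Beurling-Malliavin theory for Toeplitz kernels}, Invent. Math. \textbf{180} (2010), 443--480; arXiv:math/0702497.

\bibitem{marost} V.~A. Marchenko and I.~V. Ostrovskii, \emph{A characterization of the spectrum of Hill's operator}, Math. USSR-Sb. \textbf{26} (1975), 493--554.

\bibitem{tilzuc} P. Tilli and D. Zucco, \emph{Optimal partitioning of an interval and applications to Sturm-Liouville eigenvalues}, arXiv preprint, May 2019.

\bibitem{yeh} P. Yeh, \emph{Optical Waves in Layered Media}, Wiley, New York, 1988.

\bibitem{zettl} A. Zettl, \emph{Sturm-Liouville Theory}, Math. Surveys Monogr. 121, Amer. Math. Soc., Providence, 2005.

\bibitem{ziel} L. Zielinski, \emph{Asymptotic distribution of eigenvalues for elliptic boundary value problems}, Asymptot. Anal. \textbf{16} (1998), 181--201.

\end{thebibliography}

\end{document}
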